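# How Much Can the Best DC Decomposition Gain? Sharp Lower Bounds for DCA and DC Proximal Newton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for difference of convex (DC) programming depend on how the objective is split, and slow convergence is often blamed on a poor split. We determine the worst-case number of iterations needed to reach a gradient of norm $\epsilon$ on smooth objectives when the *best* decomposition is used. For the DC algorithm (DCA) it is $\Theta(\epsilon^{-2})$: on a family of functions of two variables, no decomposition into differentiable convex functions beats the quadratic one by more than a constant factor. For the DC proximal Newton algorithm with exact Hessians it is $\Theta(\epsilon^{-4/3})$. This lower bound holds in three variables, at any order of smoothness, even if the decomposition changes at every iteration. The cost returns to $\Theta(\epsilon^{-2})$ when the convex part must have a uniformly bounded and Lipschitz Hessian.

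## I. Introduction

Many learning problems, such as transductive classification and sparse estimation with non-convex penalties, lead to objectives that are differences of convex functions. The classical method for them is DCA [2], which linearizes the concave part and minimizes the resulting convex function. Rakotomamonjy, Flamary and Gasso [1] proposed the DC proximal Newton algorithm (DC-PN), which replaces this minimization by one proximal Newton step and a line search. They analyzed its limit points and observed that it usually runs faster than DCA and a proximal gradient competitor.

Both methods leave one choice to the user. Adding the same convex function to the two components preserves the objective and changes the iterates. Finding a good decomposition is a long-standing issue in DC programming [3]. The known examples of slow convergence do not say how much can be gained from it, because they prescribe the decomposition together with the objective.

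In this work, the objective is fixed first. The decomposition is then chosen with full knowledge of the objective, the starting point and the accuracy. We show that this freedom does not improve the worst-case exponent of DCA. It lowers the exponent of DC-PN from $2$ to exactly $4/3$. Hence, when each method is given its best decomposition, one Newton step per linearization can require polynomially fewer iterations than exact minimization. We also show that this gain is out of reach for uniformly regular decompositions.

The paper is organized as follows. Section II presents the algorithms, the hard objectives and related works. Section III proves the bounds. Section IV applies them to familiar examples, and Section V concludes. The more technical proofs are in the appendix.

## II. Framework

### A. Optimization schemes

The problem considered in [1] is

$$\min_{x\in\mathbb R^d} F(x)=f(x)+h(x),\qquad f=f_1-f_2,\quad h=h_1-h_2, \tag{1}$$

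with convex $f_1,f_2,h_1,h_2$. We take $h=0$, so that $F=f$. Sparse regularizers are restored in Section IV.

**Definition 1.** For an integer $\nu\ge4$, let $\mathcal C_\nu$ be the set of pairs $(F,x_0)$, in any dimension, such that $F$ is $C^\infty$, $\|D^jF\|\le1$ everywhere for $2\le j\le\nu$, and $F(x_0)-\inf F\le1$. A *decomposition* of $F$ is a pair of differentiable convex functions on $\mathbb R^d$ with $F=f_1-f_2$. The *cost* of a run is the first index $k$ with $\|\nabla F(x_k)\|\le\epsilon$.

DCA iterates

$$x_{k+1}\in\arg\min_x\ f_1(x)-\nabla f_2(x_k)^\top x. \tag{2}$$

DC-PN selects $z_k\in\partial h_2(x_k)$ and a metric $H_k\succ0$, and computes

$$d_k=\arg\min_d\ P_k(d)+\tfrac12d^\top H_kd,\qquad P_k(d)=\nabla f(x_k)^\top d+h_1(x_k+d)-h_1(x_k)-z_k^\top d. \tag{3}$$

It then sets $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k\in(0,1]$ is backtracked from $1$ until

$$F(x_{k+1})-F(x_k)\le\alpha\lambda_kP_k(d_k). \tag{4}$$

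The parameter $\alpha\in(0,1/2)$ is fixed throughout. For DC-PN we assume that $f_1$ is twice differentiable. Our upper bounds use the exact Hessian version, with $h_1=h_2=0$ and $H_k=\nabla^2f_1(x_k)$. Our lower bounds allow any finite convex $h_1=h_2$ and any positive definite $H_k\succeq\nabla^2f_1(x_k)$.

**Table I.** Worst-case cost over $\mathcal C_\nu$ under the best decomposition, for each fixed $\nu\ge4$.

| Algorithm | Allowed decompositions | Cost | Propositions |
|---|---|---|---|
| DCA | all | $\Theta(\epsilon^{-2})$ | 1 |
| DC-PN | all, fixed or changing with $k$ | $\Theta(\epsilon^{-4/3})$ | 2 and 4 |
| DC-PN | fixed, with $\nabla^2f_1$ bounded by $M$ and $M$-Lipschitz, for a given $M\ge3$ | $\Theta(\epsilon^{-2})$ | 3 |

The two $O(\epsilon^{-2})$ upper bounds are standard and use $f_2=\|x\|^2$. With this choice, a DCA step decreases $F$ by at least $\|\nabla F(x_{k+1})\|^2/4$. For DC-PN we have $I\preceq H_k\preceq3I$, so the unit step is accepted and decreases $F$ by at least $\|\nabla F(x_k)\|^2/6$.

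### B. The hard objectives

Our objectives are long curved valleys. Write $x=(t,u)\in\mathbb R\times\mathbb R^{d-1}$. For $d=3$, fix a smooth $4$-periodic curve $\gamma:\mathbb R\to\mathbb R^2$ such that $\gamma(t)=(t^2,t)$ for $|t|\le1$ and

$$\|\gamma(t+\sigma)-\gamma(t)-\sigma\gamma'(t)\|\ge c_\gamma\min(\sigma^2,|\sigma|)\quad\text{for all }t,\sigma, \tag{5}$$

with $c_\gamma>0$. Appendix A constructs such a curve. For $d=2$, $\gamma$ denotes its first component.

Let $\chi:\mathbb R^{d-1}\to[0,1]$ be smooth, compactly supported, and equal to $1$ for $\|u\|\le1+\max\|\gamma\|$. Let $\rho\le1/200$ be a small positive constant depending only on $\alpha$; it is fixed in the proof of Proposition 2. For an integer $J\ge1$, put $T=10J$ and

$$F_J(t,u)=\tfrac12\|u-\chi(u)\gamma(t)\|^2+\psi(t),\qquad \psi(t)=\tfrac{\rho^2}{2}(1-t/T)^2,\qquad x_0=0. \tag{6}$$

Write $v=u-\gamma(t)$ for the offset from the valley floor. On the convex cylinder $\|u\|\le1+\max\|\gamma\|$ we have $F_J=\frac12\|v\|^2+\psi(t)$. Outside it, $F_J\ge1/2>F_J(x_0)=\rho^2/2$. Both algorithms decrease the objective, so all iterates lie in this cylinder and satisfy

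$$\|v\|\le\rho,\qquad 0\le t\le2T,\qquad |\psi'(t)|\le\xi:=\rho^2/T.$$

The derivative of $F_J$ along $(1,\gamma'(t))$ equals $\psi'(t)$. Therefore, with $c>0$ independent of $J$,

$$\|\nabla F_J(x_k)\|\ge c/J\quad\text{whenever }t_k\le T/2. \tag{7}$$

Each derivative of $F_J$ of order at least two is bounded independently of $J$. Multiplying $F_J$ by a constant depending only on $\nu$ thus places it in $\mathcal C_\nu$. Scaling the components and metrics by the same constant leaves the iterates unchanged.

From now on, $N$ denotes the first index with $t_N>T/2$; if there is none, the lower bounds are trivial. By (7), taking $J$ to be a small multiple of $1/\epsilon$ turns a bound $N=\Omega(J^a)$ into a cost $\Omega(\epsilon^{-a})$.

### C. Related works

Bomze and Locatelli [4] and Ahmadi and Hall [5] study how to construct good decompositions of quadratic and polynomial functions. Tight rates for DCA in terms of the curvature of given components are obtained in [6], [7]. The closest lower bounds are those of Gratton and Toint [8] for DCA and of An [9] for two accelerated variants. Both exhibit the exponent $2$ for a prescribed decomposition. Their objectives are in fact convex, so a concave part is not even needed. We know of no earlier iteration lower bound of this kind that is uniform over decompositions.

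For Newton-type methods, Cartis, Gould and Toint [10] associate with each method of a broad class a function with Lipschitz Hessian on which it needs $\Omega(\epsilon^{-3/2})$ iterations. Their class restricts the size of the regularization. Proposition 2 uses one infinitely smooth function for all methods and has no such restriction.

The oracle bounds of Carmon et al. [11] rely on hiding information in high dimension. Our bounds hold in dimensions two and three, with nothing hidden, and they are specific to the form of the steps. Indeed, on $\mathcal C_\nu$, cubic regularization needs only $O(\epsilon^{-3/2})$ iterations [12], and high-order regularization needs only $O(\epsilon^{-\nu/(\nu-1)})$ [13].

Several ingredients are borrowed. Curved valleys go back to Rosenbrock [14] and to Fletcher and Powell [15]. Jarre [16] bounded from below the number of segments of any polygonal descent path for Nesterov's Chebyshev–Rosenbrock function. The cube-root scaling of Newton steps near a valley floor is folklore; the difficulty here is to control steps far from the floor. We use the Bregman view of DCA [17]. Lemma 6 exploits the sign of a cubic term by looking in both directions along a line, an idea also found in [18].

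## III. Analysis

We first record the properties of the iterations that hold for every decomposition. We use the notation

$$s_k=x_{k+1}-x_k,\qquad \delta_k=F(x_k)-F(x_{k+1}),\qquad D(x,z)=f_2(x)-f_2(z)-\nabla f_2(z)^\top(x-z).$$

**Lemma 1.** *A DCA step satisfies*

$$\nabla f_2(x_{k+1})-\nabla f_2(x_k)=-\nabla F(x_{k+1}),\qquad D(x_{k+1},x_k)\le\delta_k, \tag{8}$$

$$F(x_{k+1})\le F(x)\le F(x_k)\quad\text{for all }x\in[x_k,x_{k+1}]. \tag{9}$$

*A DC-PN step satisfies*

$$\nabla F(x_k)^\top s_k\le0,\qquad \delta_k\ge\alpha\,s_k^\top\nabla^2f_1(x_k)s_k. \tag{10}$$

*Finally, for all $x,x',z$,*

$$2F\big(\tfrac{x+x'}2\big)-F(x)-F(x')\le D(x,z)+D(x',z). \tag{11}$$

*Proof:* The first identity is the optimality condition of (2). The function $m=F+D(\cdot,x_k)$ is convex and is minimized at $x_{k+1}$. On $[x_k,x_{k+1}]$, convexity gives $m(x_{k+1})\le m\le m(x_k)=F(x_k)$ and $0\le D(\cdot,x_k)\le D(x_{k+1},x_k)$. These inequalities yield the rest of (8), and (9).

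For DC-PN, we have $-H_kd_k\in\partial P_k(d_k)$ and $P_k(0)=0$, so $P_k(d_k)\le-d_k^\top H_kd_k$. Since $z_k\in\partial h_1(x_k)$, we also have $\nabla F(x_k)^\top d_k\le P_k(d_k)$. Then (10) follows from (4) and $\lambda_k\ge\lambda_k^2$.

For (11), bound $f_1$ at the midpoint from above by convexity, and bound $f_2$ there from below by its tangent at $z$. $\square$

We call the intervals $I_j=[4j-1,4j+1]$, $1\le j\le J$, the *arcs*. After a translation of $t$, each arc becomes $[-1,1]$, where the valley is a parabola.

**Lemma 2.** *Suppose that no interval between consecutive values $t_k,t_{k+1}$ contains a subinterval of length $1/4$ of an arc. Then there are indices $a_1<b_1\le a_2<\dots<b_J\le N$ such that $t_k\in I_j$ for $a_j\le k\le b_j$, and $t_{b_j}-t_{a_j}\ge1$.*

*Proof:* Let $b_j$ be the first index with $t_k\ge4j+\frac12$. Let $a_j$ be the last earlier index with $t_k\le4j-\frac12$. The hypothesis gives $t_{a_j}>4j-\frac34$ and $t_{b_j}<4j+\frac34$. The latter inequality implies $b_j\le a_{j+1}$. $\square$

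We refer to $x_{a_j},\dots,x_{b_j}$ as the $j$-th *crossing*.

### A. DCA with an arbitrary decomposition

The next lemma shows that DCA cannot cross an arc quickly unless it decreases the objective substantially. Its constant does not depend on any property of the decomposition.

**Lemma 3.** *Let $x_0,\dots,x_n$ be consecutive DCA iterates in $\mathbb R^2$. Suppose that $F=\frac12(u-t^2)^2+\psi(t)$ near their convex hull, where $|\psi'|\le\xi$ on $[-1,1]$ and $\xi>0$. Suppose also that $|t_k|\le1$ and $|u_k-t_k^2|\le1/200$ for all $k$, and that $t_n-t_0\ge1$. Then*

$$n\,\big(F(x_0)-F(x_n)+2\xi\big)\ge10^{-4}.$$

*Proof:* See Appendix B. $\square$

**Proposition 1.** *For $d=2$, every run of DCA on $F_J$, with any decomposition, has $N\ge J^2$.*

*Proof:* By (9), $|v|\le\rho$ along every step. Consider a straight segment that lies over an arc and whose $t$-extent is $1/4$. The value of $v$ at its midpoint exceeds the mean of the endpoint values by $1/64>2\rho$. No step contains such a segment, so Lemma 2 applies.

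Put $n_j=b_j-a_j$ and $\eta_j=F(x_{a_j})-F(x_{b_j})+2\xi$. Then $\sum n_j\le N$ and $\sum\eta_j\le\rho^2/2+2J\xi\le\rho^2$. Lemma 3 and the Cauchy–Schwarz inequality give

$$10^{-2}J\le\sum_j\sqrt{n_j\eta_j}\le\rho\sqrt N.$$

Since $\rho\le1/200$, the claim follows. $\square$

### B. DC proximal Newton with arbitrary decompositions

We now take $d=3$. Since $\nabla^2f_1$ dominates both $0$ and $\nabla^2F$, property (10) implies

$$\nabla F(x_k)^\top s_k\le0,\qquad \delta_k\ge\alpha\max\{0,\ s_k^\top\nabla^2F(x_k)s_k\}. \tag{12}$$

This condition does not involve the decomposition, so it also holds when the decomposition changes with $k$.

Write a step from $(t,u)$ as $s=(\sigma,\ \sigma\gamma'(t)+w)$, and let $v^+$ be the offset of its endpoint. For $F=F_J$, direct computation gives

$$\begin{aligned}\nabla F^\top s&=v^\top w+\psi'(t)\sigma,\\ s^\top\nabla^2F\,s&=\|w\|^2-\sigma^2v^\top\gamma''(t)+\psi''(t)\sigma^2,\\ v^+&=v+w-\big[\gamma(t+\sigma)-\gamma(t)-\sigma\gamma'(t)\big].\end{aligned} \tag{13}$$

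Condition (12) permits jumps over ridges. We first show that the valley offers no such shortcut.

**Lemma 4.** *For each $\omega\in(0,1]$ there is $\rho_0(\omega)>0$, depending only on $\omega$ and $\alpha$, such that every step satisfying (12) with $\|v\|,\|v^+\|\le\rho_0$ and $\delta\le\rho_0^2$ has $|\sigma|<\omega$.*

*Proof:* Since $\psi''\ge0$, (12) and (13) give $\|w\|\le\rho_0/\sqrt\alpha+C\sqrt{\rho_0}\,|\sigma|$, where $C^2=\max\|\gamma''\|$. By (5) and the last line of (13),

$$c_\gamma\min(\sigma^2,|\sigma|)\le2\rho_0+\rho_0/\sqrt\alpha+C\sqrt{\rho_0}\,|\sigma|.$$

If $|\sigma|\ge\omega$, dividing by $|\sigma|$ gives $c_\gamma\omega\le3\rho_0/(\omega\sqrt\alpha)+C\sqrt{\rho_0}$. This is false for small $\rho_0$. $\square$

Inside an arc, a step can still travel along the wall of the valley with almost no decrease. However, such steps always move the offset toward the outside of the bend, and this cannot continue indefinitely. The following potential measures that motion. For $v=(a,b)\in\mathbb R^2$, let

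$$\Theta(v)=\operatorname{sgn}(a)\sqrt{|a|}-\sqrt{\|v\|-a},\qquad\text{so that}\quad|\Theta(v)|\le3\sqrt{\|v\|}.$$

**Lemma 5.** *There are absolute constants $C_1,C_2>0$ with the following property. If $v=(a,b)$, $v^+=v+w-(\sigma^2,0)$, and*

$$v^\top w\le\eta,\qquad \|w\|^2\le2a\sigma^2+\eta,\qquad \big|\|v^+\|^2-\|v\|^2\big|\le\eta,$$

*then $|\sigma|\le C_1\big(\Theta(v)-\Theta(v^+)\big)+C_2\eta^{1/4}$.*

*Proof:* See Appendix C. $\square$

**Proposition 2.** *For $d=3$, every sequence that starts at $x_0$ and satisfies (12) for $F_J$ has $N\ge cJ^{4/3}$, where $c>0$ depends only on $\alpha$. In particular, this holds for DC-PN with any sequence of decompositions.*

*Proof:* Require $\rho\le\rho_0(1/4)$. By Lemma 4, every step has $|\sigma_k|<1/4$, so Lemma 2 applies.

By (12), (13) and $1/\alpha>2$, each step of a crossing satisfies the hypotheses of Lemma 5 with $\eta=\delta_k/\alpha+2\xi|\sigma_k|$. Young's inequality gives $C_2(2\xi|\sigma_k|)^{1/4}\le|\sigma_k|/2+C\xi^{1/3}$. Hence, with $C$ denoting absolute constants,

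$$|\sigma_k|\le2C_1\big(\Theta(v_k)-\Theta(v_{k+1})\big)+C(\delta_k/\alpha)^{1/4}+C\xi^{1/3}.$$

Sum this over the steps of all $J$ crossings. The potential telescopes within each crossing. Using Hölder's inequality, $\sum\delta_k\le1$ and $\xi\le1/J$, we obtain

$$J\le12C_1\sqrt\rho\,J+C\alpha^{-1/4}N^{3/4}+CNJ^{-1/3}.$$

Fix $\rho$ so small that also $12C_1\sqrt\rho\le1/2$. One of the last two terms is then at least $J/4$. In either case, $N\ge cJ^{4/3}$. $\square$

### C. DC proximal Newton with a regular decomposition

Inequality (11) forces $f_2$ to have curvature somewhere along each arc. If this curvature varies slowly, the Newton steps cannot avoid it.

**Proposition 3.** *Let $d=3$ and $M\ge1$. Suppose that $F_J=f_1-f_2$ is a decomposition for which $\nabla^2f_1$ is bounded by $M$ and $M$-Lipschitz. Then every run of DC-PN has $N\ge cJ^2$, where $c>0$ depends only on $M$ and $\alpha$.*

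*Proof:* Let $X(t)=(t,\gamma(t))$ and $X_\pm=X(4j\pm\frac12)$. Apply (11) with $x=X_+$ and $x'=z=X_-$. The midpoint has offset $(1/4,0)$, and $\|X_+-X_-\|=\sqrt2$. Thus

$$\tfrac1{17}\le\tfrac1{16}-\xi\le D(X_+,X_-)\le\sqrt2\,\|\nabla f_2(X_+)-\nabla f_2(X_-)\|.$$

Hence there is $\tau_j\in[4j-\frac12,4j+\frac12]$ such that $B=\nabla^2f_2(X(\tau_j))$ satisfies $\|BX'(\tau_j)\|\ge1/25$.

On the floor, (13) gives $s^\top\nabla^2F\,s\ge\|w\|^2$. It follows that $0\preceq B\preceq MI$ and that, at $X(\tau_j)$,

$$s^\top\nabla^2f_1\,s\ge\|w\|^2+\|Bs\|^2/M,\qquad |\sigma|/25\le\|Bs\|+M\|w\|.$$

Therefore $\nabla^2f_1(X(\tau_j))\succeq2\mu I$ for some $\mu>0$ depending only on $M$. By Lipschitz continuity, there is $\omega\in(0,1/4]$, depending only on $M$, such that

$$\nabla^2f_1\succeq\mu I\quad\text{whenever }|t-\tau_j|\le\omega\text{ and }\|v\|\le\omega. \tag{14}$$

Choose $\beta>0$ with $2\sqrt\beta=\min(\omega,\rho_0(\omega))$. We may assume $\beta J\ge1$, since otherwise $N\ge1>\beta^2J^2$. Let $n\le N$ be the first index with $t_n>\beta T$. All steps have $|\sigma_k|<1/4$, so $t_k\le2\beta T$ for $k\le n$. Consequently,

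$$F(x_0)-F(x_k)+\tfrac12\|v_k\|^2=\psi(0)-\psi(t_k)\le2\beta\qquad(k\le n).$$

This gives $\|v_k\|\le2\sqrt\beta\le\omega$ for $k\le n$. By Lemma 4, it also gives $|\sigma_k|<\omega$ for $k<n$.

At least $\beta J$ arcs lie in $[0,\beta T]$. For each of them, the interval $[\tau_j,\tau_j+\omega]$ is covered by steps with $k<n$ that start in $[\tau_j-\omega,\tau_j+\omega]$. The values $|\sigma_k|$ of all these steps add up to at least $\beta J\omega$. By (10) and (14), each of them has $\delta_k\ge\alpha\mu\sigma_k^2$. Since $\sum\delta_k\le1$, the Cauchy–Schwarz inequality yields $(\beta J\omega)^2\le N/(\alpha\mu)$. $\square$

### D. The exponent 4/3 is attained

It remains to show that Proposition 2 is sharp. The main step is that a bound on the fourth derivative always provides a long straight line of descent, unless such a line leads to a nearly stationary point.

**Lemma 6.** *Let $F$ be smooth with $\|D^4F\|\le1$. Let $r>0$ and $\|\nabla F(x)\|>2r^3$. There are a unit vector $e$ and $\tau_*\in(0,r]$ such that $\phi(\tau)=F(x+\tau e)$ satisfies*

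$$\phi'(\tau)\le-r^2\tau\quad\text{on }[0,\tau_*],$$

*and either $\tau_*=r$ or $\|\nabla F(x+\tau_*e)\|\le2r^3$.*

*Proof:* See Appendix D. $\square$

**Proposition 4.** *Let $(F,x_0)\in\mathcal C_4$ and $\epsilon\in(0,1]$. There is a single decomposition of $F$ into $C^\infty$ strongly convex functions with bounded Hessians for which exact Hessian DC-PN has cost at most $160\,\epsilon^{-4/3}$.*

*Proof:* Call a step $s$ from $x$ *good* if, with $g=\nabla F(x)$,

$$g^\top s<0,\qquad g^\top s+s^\top\nabla^2F(x)s<0,\qquad F(x+s)<F(x)+\tfrac12g^\top s. \tag{15}$$

We construct a short path of good steps, and then a decomposition that generates it.

*i) Subdividing a segment.* Let $r=(\epsilon/2)^{1/3}$ and take a segment from Lemma 6. Put $K=\max_{[0,\tau_*]}|\phi'''|$. Divide the segment into $n=\lfloor K/r\rfloor+2$ steps of equal length $\ell$, so that $K\ell\le r^2$. On a step $[\tau,\tau+\ell]$ we have $\phi'(\tau+\ell)\le-r^2\ell$. Taylor's formula and the error bound of the trapezoidal rule give

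$$\phi'(\tau)+\ell\phi''(\tau)\le\phi'(\tau+\ell)+K\ell^2/2<0,$$

$$\phi(\tau+\ell)-\phi(\tau)\le\tfrac\ell2\big(\phi'(\tau)+\phi'(\tau+\ell)\big)+K\ell^3/12<\tfrac\ell2\phi'(\tau).$$

All steps are therefore good, except that the first may have $g^\top s=0$. In that case, move the first interior node slightly along $-\nabla F(x)$. This makes the first step good and preserves all the strict inequalities.

*ii) Counting the steps.* Suppose $\tau_*=r$, and let $\Delta=\phi(0)-\phi(r)\ge r^4/2$. Since $\phi$ is monotone, its third finite difference with spacing $r/3$ has absolute value at most $2\Delta$. Thus $|\phi'''|\le54\Delta/r^3$ at some point, and $K\le54\Delta/r^3+r$. It follows that

$$n\le54\Delta/r^4+3\le60\Delta/r^4.$$

Starting at $x_0$, concatenate segments until an endpoint has gradient norm at most $2r^3=\epsilon$. The decreases $\Delta$ sum to at most $1$. Only the last segment can have $\tau_*<r$, and it uses at most $1/r+2$ steps because $K\le1$. The total is at most $63r^{-4}\le160\,\epsilon^{-4/3}$ good steps.

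*iii) Building the decomposition.* For the $k$-th step of this path, put $g_k=\nabla F(x_k)$ and

$$H_k=\frac{g_kg_k^\top}{-g_k^\top s_k}+\Lambda\Big(I-\frac{s_ks_k^\top}{\|s_k\|^2}\Big).$$

Then $H_ks_k=-g_k$. By (15), the quadratic forms of $H_k$ and $H_k-\nabla^2F(x_k)$ are positive at $s_k$. Both matrices are therefore positive definite for large $\Lambda$.

Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\theta>0$, define the logarithmic cutoff $\zeta(a)=\zeta_0(\log a/\log\theta)$, with $\zeta(0)=1$. Set

$$f_2(x)=\|x\|^2+\tfrac12\sum_k\zeta(\|x-x_k\|)\,(x-x_k)^\top\big(H_k-\nabla^2F(x_k)-2I\big)(x-x_k),$$

and $f_1=F+f_2$. The nodes are distinct because $F$ decreases strictly, so the balls of radius $\theta$ around them are disjoint for small $\theta$. Also $a|\zeta'(a)|+a^2|\zeta''(a)|=O(1/|\log\theta|)$. Uniformly on the $k$-th ball, as $\theta\to0$,

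$$\begin{aligned}\nabla^2f_2&=(1-\zeta)\,2I+\zeta\,\big(H_k-\nabla^2F(x_k)\big)+o(1),\\ \nabla^2f_1&=(1-\zeta)\big(2I+\nabla^2F(x_k)\big)+\zeta H_k+o(1).\end{aligned}$$

Outside the balls, both Hessians lie between $I$ and $3I$. For small $\theta$, both functions are thus strongly convex with bounded Hessians. Moreover $\nabla^2f_1(x_k)=H_k$, so the Newton direction at $x_k$ is $s_k$. By (15), the unit step passes the test (4). DC-PN therefore follows the constructed path. $\square$

This decomposition depends on $x_0$ and $\epsilon$, and so do its curvature bounds. The proposition establishes sharpness and is not a practical recipe. By Proposition 3, some loss of regularity as $\epsilon\to0$ is unavoidable. By Proposition 1, no such tailoring can improve the exponent of DCA.

## IV. Examples

### A. The Rosenbrock function

Consider $K(u-t^2)^2+(1-t)^2$ with $K\ge160000$, started at $(t,u)=(-1,1)$. Divide it by $2K$. Then $F(x_0)=2/K$, every DCA iterate has $t\ge-1$ and $|v|\le1/200$, and we may take $\xi=2/K$. As in Proposition 1, each step changes $t$ by less than $1/4$.

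Apply Lemma 3 up to the first iterate with $t\ge0$. It shows that *every* decomposition of this quartic polynomial makes DCA take at least $K/60000$ iterations to get halfway along the valley.

### B. Sparse regularizers

Let $h=h_1-h_2$, with finite convex components, be bounded and constant on an orthant $\{\min_ix_i>\theta\}$. The capped-$\ell_1$ and SCAD penalties are examples. Take for $f$ a translate of $F_J$ along $(1,1,1)$, and translate $x_0$ accordingly.

Since $F_J$ is coercive, a large translation places the initial sublevel set of $f+h$ inside the orthant. There $\partial h_1=\partial h_2$, so the proof of (10) is unchanged. Propositions 2 and 3 therefore hold with these non-smooth regularizers, however they are split.

### C. Trust-region and regularized Newton methods

With exactly solved subproblems, these methods take steps such that $(\nabla^2F+E)s=-\nabla F$, where $E\succeq0$ and $\nabla^2F+E\succeq0$ [10]. Their model decrease is at least $\frac12s^\top(\nabla^2F+E)s$. If a step is accepted only when it achieves a fixed fraction of the model decrease, then (12) holds. Proposition 2 thus applies to every rule for choosing the radius or the regularization weight.

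## V. Conclusions

We have determined the worst-case benefit of choosing a DC decomposition for smooth objectives. For DCA, the quadratic decomposition is optimal up to a constant among all differentiable ones. For DC proximal Newton, the best decomposition gives the exponent $4/3$. Neither further smoothness nor changing the decomposition during the run improves it, and uniformly regular decompositions remain at the exponent $2$.

Two settings are not covered. Proposition 1 does not treat non-differentiable components with freely chosen subgradients. Propositions 2 and 3 do not treat quasi-Newton metrics that fail to dominate $\nabla^2f_1$, which may be the case for the L-BFGS matrices used in the experiments of [1].

## VI. Appendix

### A. Construction of the curve

Let $\vartheta$ be smooth and zero on $(-\infty,2]$, with $\vartheta''>0$ on $(2,\infty)$ and $\vartheta(a)/a\to\infty$. The curve $b^2-a+\vartheta(a)=0$ is the smooth boundary of a compact convex set. Its curvature is positive because $4b^2\vartheta''(a)+2(\vartheta'(a)-1)^2>0$ on it. It contains the points $(t^2,t)$ for $|t|\le\sqrt2$. Extend this parametrization from $[-1,1]$ to a regular smooth $4$-periodic parametrization $\gamma$ of the whole curve.

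Inequality (5) holds for small $|\sigma|$ because $\gamma''$ never vanishes. It holds for large $|\sigma|$ because $\gamma$ is bounded and $\gamma'$ never vanishes. Its left side is non-zero for every $\sigma\ne0$, since a tangent line meets the curve only at the point of tangency. Periodicity and compactness cover the remaining range.

### B. Proof of Lemma 3

Put $\eta=F(x_0)-F(x_n)+2\xi$. We show that, if $n\eta$ is small, a single tangent plane of $f_2$ is nearly exact at both $x_0$ and $x_n$. This contradicts (11).

Write $y_k=(p_k,q_k)=\nabla f_2(x_k)$ and $e_k=D(x_k,x_{k-1})$. We call $q$ the *height* of a point $y=(p,q)$. By (8),

$$y_k-y_{k-1}=-\nabla F(x_k)=\big(2t_kv_k-\psi'(t_k),\ -v_k\big),\qquad \sum_{k=1}^ne_k\le\eta. \tag{16}$$

By (9), $v^2$ varies by at most $2\eta$ along the polygonal path $x_0,\dots,x_n$. If $v_j$ and $v_k$ have the same sign, then $|v_k(v_j-v_k)|\le|v_j^2-v_k^2|\le2\eta$. Otherwise $v$ vanishes somewhere on the path, so $v^2\le2\eta$ throughout. In all cases,

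$$|v_k(v_j-v_k)|\le4\eta. \tag{17}$$

Define

$$\Phi(y)=\max_{0\le i\le n}\{y^\top x_i-f_2(x_i)\},\qquad G_j(y)=\Phi(y)-y^\top x_j+f_2(x_j).$$

Each $G_j$ is convex, non-negative and $2$-Lipschitz in $p$, and $G_j(y_i)=D(x_j,x_i)$. In particular, $G_k\le e_k$ on the segment $Y_k=[y_{k-1},y_k]$. Hence

$$\Phi(y')\ge\Phi(y)+(y'-y)^\top x_k-e_k\qquad(y\in Y_k,\ y'\in\mathbb R^2). \tag{18}$$

*i) Moving upward along a segment.* We claim that

$$G_j(y)\le G_j(y')+6\eta\quad\text{if }y,y'\in Y_k\text{ and }q\ge q'. \tag{19}$$

Indeed, $y-y'=\lambda\nabla F(x_k)$ with $|\lambda|\le1$ and $\lambda v_k\ge0$. Moreover,

$$\nabla F(x_k)^\top(x_j-x_k)=v_k(t_j-t_k)^2+v_k(v_j-v_k)+\psi'(t_k)(t_j-t_k).$$

By (18) and (17),

$$G_j(y)-G_j(y')\le-\lambda\nabla F(x_k)^\top(x_j-x_k)+e_k\le4\eta+2\xi+e_k\le6\eta.$$

*ii) A nearly conserved quantity.* Let $\kappa=\sqrt{\eta/n}$ and

$$S(p,q)=\frac{\Phi(p+\kappa,q)-\Phi(p,q)}{\kappa}.$$

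This function is globally Lipschitz and non-decreasing in $p$. By (18),

$$S(p,q)\ge t_k-e_k/\kappa,\qquad S(p-\kappa,q)\le t_k+e_k/\kappa\qquad\text{for }(p,q)\in Y_k. \tag{20}$$

Fix a height $\bar q$. For $q\le\bar q$, let $\Pi(p,q)$ be the value at $Q=\bar q$ of the solution of

$$P'(Q)=-2S(P(Q),Q),\qquad P(q)=p.$$

Then $\Pi$ is constant along solutions, and $\Pi(p,\bar q)=p$. Since $S$ is non-decreasing in $p$, the distance between two solutions does not increase with $Q$. Thus $\Pi$ is $1$-Lipschitz in $p$. We claim that

$$|\Pi(y)-\Pi(y')|\le\beta_k:=\kappa+\xi+e_k/\kappa\quad\text{if }y,y'\in Y_k\text{ have height at most }\bar q. \tag{21}$$

If $v_k=0$, then $Y_k$ is horizontal and has length at most $\xi$, so (21) holds. Otherwise, write $Y_k$ as a graph $p=L(Q)$, where $L'=-2t_k+\psi'(t_k)/v_k$ by (16). Assume $q'\le q$, let $P$ be the solution through $y'$, and put $E=P-L$. Then $E(q')=0$. With $W=2e_k/\kappa+\xi/|v_k|$, the bounds (20) and the monotonicity of $S$ give

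$$E'\le W\ \text{ wherever }E\ge0,\qquad E'\ge-W\ \text{ wherever }E\le-\kappa.$$

Since $q-q'\le|v_k|\le1/2$, we obtain $|E(q)|\le\kappa+|v_k|W\le\beta_k$. Finally, $\Pi(y')=\Pi(P(q),q)$ and $\Pi(y)=\Pi(L(q),q)$, which proves (21).

*iii) The highest point.* Call $i$ a *record* if $q_i\ge q_k$ for all $k\ge i$. We show by backward induction that every record satisfies

$$G_n(y_i)\le\sum_{k=i+1}^n(6\eta+2\beta_k). \tag{22}$$

For $i=n$, both sides vanish. For a record $i<n$, let $i'$ maximize $q_k$ over $k>i$. Then $i'$ is a record and $q_{i+1}\le q_{i'}\le q_i$. Choose $y'\in Y_{i+1}$ of height $\bar q=q_{i'}$. By (19), $G_n(y_i)\le G_n(y')+6\eta$.

The polygonal path $y',y_{i+1},\dots,y_{i'}$ starts and ends at height $\bar q$ and never exceeds it. By (21),

$$|p'-p_{i'}|=|\Pi(y')-\Pi(y_{i'})|\le\sum_{k=i+1}^{i'}\beta_k.$$

Since $G_n$ is $2$-Lipschitz in $p$, (22) for $i$ follows from (22) for $i'$.

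Now let $i_*$ maximize $q_k$ over all $k$, so that (22) applies to $i_*$. Statements (19) and (21) do not depend on the order in which the segments are traversed. The same induction with reversed indices therefore gives $G_0(y_{i_*})\le\sum_{k=1}^{i_*}(6\eta+2\beta_k)$. Adding the two bounds yields

$$D(x_0,x_{i_*})+D(x_n,x_{i_*})\le6n\eta+2n\xi+2n\kappa+2\eta/\kappa\le7n\eta+4\sqrt{n\eta}.$$

*iv) Conclusion.* The midpoint of $x_0$ and $x_n$ has offset

$$\tfrac12(v_0+v_n)+\tfrac14(t_n-t_0)^2\ge\tfrac14-\tfrac1{200}.$$

For these two points, the left side of (11) is thus at least $(\frac14-\frac1{200})^2-(\frac1{200})^2-2\xi\ge0.06-\eta$. Taking $z=x_{i_*}$ gives $0.06\le8n\eta+4\sqrt{n\eta}$, and hence $n\eta\ge10^{-4}$. $\square$

### C. Proof of Lemma 5

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Let $R(a)=\operatorname{sgn}(a)\sqrt{|a|}$. By considering equal and opposite signs, one checks that for $a\ne a'$ the quantity $|R(a)-R(a')|$ is within a factor $3$ of

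$$\frac{|a-a'|}{\sqrt{|a|}+\sqrt{|a-a'|}}.$$

This expression increases with $|a-a'|$. Consequently, for $\ell>0$,

$$|a-a'|\lesssim\ell\big(\ell+\sqrt{|a|}\big)\ \Longrightarrow\ |R(a)-R(a')|\lesssim\ell, \tag{23}$$

and the same implication holds with $\gtrsim$ on both sides. Put $z=v^+-v=w-(\sigma^2,0)$ and $v^+=(a^+,b^+)$.

*i) The case $\sigma^4>64\eta$.* The first and third hypotheses give

$$\|z\|^2=\|v^+\|^2-\|v\|^2-2v^\top w+2a\sigma^2\ge2a\sigma^2-3\eta. \tag{24}$$

Let $A=a-a^+$. The second hypothesis reads $\|z\|^2-2\sigma^2A+\sigma^4\le2a\sigma^2+\eta$. Combined with (24), it gives $2\sigma^2A\ge\sigma^4-4\eta$, so $A\ge\sigma^2/4$.

Put $m=\|v\|-a$ and $m^+=\|v^+\|-a^+$. Since $\big|\|v^+\|-\|v\|\big|\le\sqrt\eta\le A/2$, we have $m^+-m\ge A/2$. We claim that

$$A\gtrsim|\sigma|\Big(|\sigma|+\sqrt{\min(|a|,m)}\Big). \tag{25}$$

If $|a|\le\sigma^2$, this follows from $A\ge\sigma^2/4$. Otherwise $a>\sigma^2$, because the second hypothesis implies $2a\sigma^2\ge-\eta$. In that case, (24) and the second hypothesis give

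$$a\sigma^2\le\|z\|^2\le9a\sigma^2.$$

From the identity

$$-aA+b(b^+-b)=v^\top z=\tfrac12\big(\|v^+\|^2-\|v\|^2-\|z\|^2\big)$$

we obtain $|b|\,|b^+-b|\le aA+5a\sigma^2\le21aA$. Therefore $|b|\,\|z\|\le22\|v\|A$. Since $b^2=m(\|v\|+a)\ge m\|v\|$ and $\|v\|=a+m$,

$$A\ge\frac{|\sigma|}{22}\sqrt{\frac{am}{a+m}}\ge\frac{|\sigma|}{22}\sqrt{\frac{\min(a,m)}2}.$$

Together with $A\ge\sigma^2/4$, this proves (25).

Now

$$\Theta(v)-\Theta(v^+)=\big[R(a)-R(a^+)\big]+\big[R(m^+)-R(m)\big].$$

Both brackets are positive. By (25) and the reverse form of (23), at least one of them is $\gtrsim|\sigma|$. This determines $C_1$.

*ii) The case $\sigma^4\le64\eta$.* Put $\ell=\eta^{1/4}$, so that $|\sigma|\lesssim\ell$. It suffices to prove $|\Theta(v)-\Theta(v^+)|\lesssim\ell$, since a large $C_2$ then gives the lemma. We may assume $z\ne0$.

The second hypothesis gives $\|z\|\lesssim\ell(\ell+\sqrt{|a|})$. By (23), $|R(a)-R(a^+)|\lesssim\ell$.

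For the other term, identify $\mathbb R^2$ with $\mathbb C$. Choose square roots $\zeta^2=v$ and $\zeta_+^2=v^+$ such that $|\zeta-\zeta_+|\le|\zeta+\zeta_+|$. The product of these two moduli is $\|z\|$, and the larger one is at least $\max(\sqrt{\|v\|},\sqrt{\|z\|})$. Hence

$$|\zeta-\zeta_+|\le\frac{2\|z\|}{\sqrt{|a|}+\sqrt{\|z\|}}\lesssim\ell.$$

Since $\sqrt{\|v\|-a}=\sqrt2\,|\operatorname{Im}\zeta|$, and likewise for $v^+$, the second term of $\Theta$ also changes by $\lesssim\ell$. $\square$

### D. Proof of Lemma 6

Let $G(s)=F(x+s)+r^2\|s\|^2$. Let $\Omega$ be the compact set of all $s$ with $\|s\|\le r$ such that $G$ is non-increasing along the segment from $0$ to $s$. Choose a minimizer $\tau_0e$ of $G$ on $\Omega$, with $\|e\|=1$. Since $\nabla G(0)\ne0$, we have $\tau_0>0$. Put

$$\Gamma(\tau)=\nabla G(\tau e)^\top e=\phi'(\tau)+2r^2\tau,$$

so that $\Gamma\le0$ on $[0,\tau_0]$. If $\tau_0=r$ or $\nabla G(\tau_0e)=0$, the lemma holds with $\tau_*=\tau_0$. Assume that neither is the case. Then $\Gamma(\tau_0)=0$, since otherwise the segment could be extended with a smaller value of $G$.

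Suppose that $\Gamma<0$ on $[0,\tau_0)$ and $\Gamma'(\tau_0)\ne0$. By the implicit function theorem, for unit vectors $\tilde e$ near $e$, the first zero $\tau(\tilde e)$ of the radial derivative of $G$ depends smoothly on $\tilde e$, and $\tau(\tilde e)\tilde e\in\Omega$. By minimality and $\Gamma(\tau_0)=0$, all components of $\nabla G(\tau_0e)$ then vanish. This is a contradiction.

Hence $\Gamma$ has either another zero $\tau_1\in[0,\tau_0)$ or a double zero $\tau_1=\tau_0$. In both cases we can write

$$\Gamma(\tau)=(\tau-\tau_1)(\tau-\tau_0)Q(\tau),$$

where $Q(\tau)$ is the divided difference $\Gamma[\tau_1,\tau_0,\tau]$. Its derivative is a third divided difference of $\Gamma$, so $|Q'|\le\frac16\sup|\phi''''|\le\frac16$.

If $\tau_1>0$, then $\Gamma(0)\le0$ gives $Q(0)\le0$. For $\tau\in[\tau_0,r]$ we get $\Gamma(\tau)\le\tau^3/6\le r^2\tau$. Thus $\phi'(\tau)\le-r^2\tau$ on all of $[0,r]$, and we take $\tau_*=r$.

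If $\tau_1=0$, then $Q\ge0$ on $[0,\tau_0]$. For $\tau\in[0,r]$,

$$\Gamma(-\tau)=\tau(\tau+\tau_0)Q(-\tau)\ge-r^2\tau/3.$$

The derivative of $\tau\mapsto F(x-\tau e)$ is $-\Gamma(-\tau)-2r^2\tau\le-r^2\tau$. The lemma then holds with the direction $-e$ and $\tau_*=r$. $\square$
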